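\documentclass[onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}

\title{A Dimension Count for the Matrix Completion Construction of MDP Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximum Distance Profile (MDP) convolutional codes offer the best error correction possible under a delay constraint. Dang, Lieb, Makkonen, Soto and Sprintson showed that any superregular matrix over $\F_q$ of size $k\times n$, with $k>n-k=\delta$, can be completed by a diagonal matrix to a generator matrix of an MDP code over the extension of degree $\lfloor\delta^2/4\rfloor+1$. This paper gives a short proof of their theorem in which no minor of the sliding generator matrix is expanded. If a nontrivial minor vanished, the entries of a kernel vector would give rise to a nonzero ideal of the extension field whose dimension is too small.
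\end{abstract}

\section{Introduction}

A convolutional code protects a stream of data by letting each encoded block depend on earlier message blocks as well as on the current one. Its performance under a delay constraint is measured by its \textbf{column distances}, and the code has a \textbf{Maximum Distance Profile (MDP)} if these are optimal for as long as the parameters allow \cite{GRS}. Such codes exist over all sufficiently large fields \cite{HRS}, and much work has gone into explicit constructions, see for example \cite{GRS,ANP,ANNR,LCEL,Chen,SQF}. For a code of rate $k/n$ and degree $\delta=n-k<k$ with generator matrix $G_0+G_1z$, the MDP property asks that no full-size minor of
\begin{equation}\label{eq:sliding}
G_1^c=\begin{pmatrix}G_0&G_1\\ \mathbf 0&G_0\end{pmatrix}
\end{equation}
vanish unless the zero block forces it to.

Dang, Lieb, Makkonen, Soto and Sprintson \cite{DLMSS} treat this as a matrix completion problem. Their main result \cite[Theorem~5]{DLMSS} is that $G_0$ may be any superregular matrix over $\F_q$, and that $G_1$ then needs only $\delta$ nonzero entries $\alpha,\alpha^2,\dots,\alpha^\delta$, where $\alpha$ has degree $d=\lceil(\delta^2-1)/4\rceil+1$ over $\F_q$. They expand each minor as a polynomial in $\alpha$, compute its lowest coefficient, and bound the range of its exponents. The sequel \cite{DLSS} restates the theorem and applies the same method to maximally recoverable codes.

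Our contribution is a simpler proof of this theorem, for the same matrices and the same $d$. We take a kernel vector of the submatrix in question and consider the $\F_q$-span $V$ of its first $k$ entries. If the submatrix uses $k-r$ columns of the first block, then $V$ has dimension at most $r$. One linear relation for each generator of $V$ shows that
\[
E=\alpha V+\alpha^2V+\dots+\alpha^{\delta-r}V
\]
contains $V$. Hence $E$ is an ideal of the field $\F_{q^d}$, and it is zero because $r(\delta-r)<d$.

Section~\ref{sec:pre} collects the definitions. Section~\ref{sec:construct} recalls the construction and proves the theorem. Section~\ref{sec:comp} compares the proof with earlier ones and records where its ingredients come from.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$ and denote the Hamming weight by $wt$. Vectors are row vectors. We regard $\F_{q^d}$ as a vector space over $\F_q$. Empty sums and empty spans are zero. A matrix is \textbf{superregular} if each of its square submatrices is invertible.

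\begin{definition}
Let $\F$ be a finite field, let $k<n$, and let $G(z)\in\F[z]^{k\times n}$ have rank $k$. Let $\delta$ be the largest degree of a $k\times k$ minor of $G(z)$. Then $\mathcal C=\{m(z)G(z)\mid m(z)\in\F[z]^k\}$ is an $(n,k,\delta)$ \textbf{convolutional code}, with \textbf{generator matrix} $G(z)$ and \textbf{degree} $\delta$.
\end{definition}

\begin{definition}
The \textbf{$j$-th column distance} $d_j^c(\mathcal C)$ is the minimum of $wt(v_0)+\dots+wt(v_j)$ over all codewords $\sum_t v_tz^t$ with $v_0\neq0$. The code is \textbf{MDP} if
\[
d_L^c(\mathcal C)=(n-k)(L+1)+1,\qquad\text{where}\quad L=\left\lfloor\frac{\delta}{k}\right\rfloor+\left\lfloor\frac{\delta}{n-k}\right\rfloor .
\]
\end{definition}

From now on $G(z)=G_0+G_1z$ and $k>n-k=\delta\ge1$, so that $L=1$. A $2k\times2k$ minor of the matrix \eqref{eq:sliding} is \textbf{nontrivial} if it uses at most $k$ of the first $n$ columns. To pass from minors to distances we need a special case of the criterion of Gluesing-Luerssen, Rosenthal and Smarandache. We include the usual argument for completeness.

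\begin{theorem}[\cite{GRS}]\label{thm:criterion}
If $G_0$ is superregular and no nontrivial minor of $G_1^c$ vanishes, then the code generated by $G_0+G_1z$ has $d_1^c=2(n-k)+1$.
\end{theorem}

\begin{proof}
The first two blocks of a codeword are $(v_0,v_1)=(m_0,m_1)G_1^c$. If $v_0\ne0$, then $v_0$ has fewer than $k$ zeros, so any $2k$ zeros of $(v_0,v_1)$ would give a vanishing nontrivial minor. On the other hand, $2k-1$ zeros do occur: choose $m_0\neq0$ to give $k-1$ zeros in $v_0$, and then $m_1$ to give $k$ zeros in $v_1$.
\end{proof}

\section{Construction}\label{sec:construct}

We begin with the standard fact that $(I_k~G_0)$ generates an MDS block code when $G_0$ is superregular \cite[Ch.~11]{MS}. We state it for messages over the extension field.

\begin{lemma}\label{lem:span}
Let $G_0\in\F_q^{k\times n}$ be superregular and let $u\in\F_{q^d}^k$. Then the $\F_q$-span of any $k$ of the $k+n$ entries of $(u,uG_0)$ contains all of its entries.
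\end{lemma}

\begin{proof}
The chosen entries form the vector $uB$, where $B$ consists of $k$ columns of $(I_k~G_0)$. Deleting the columns of $B$ that come from $I_k$, and the rows containing their ones, leaves a possibly empty square submatrix of $G_0$. So $B$ is invertible over $\F_q$, and $(u,uG_0)=(uB)\cdot B^{-1}(I_k~G_0)$.
\end{proof}

The construction of \cite{DLMSS} takes a nonzero $\alpha$ with $\F_q(\alpha)=\F_{q^d}$ and sets
\begin{equation}\label{eq:G1}
G_1=(X~\mathbf 0_{k\times k}),\qquad
X=\begin{pmatrix}\operatorname{diag}(\alpha,\alpha^2,\dots,\alpha^\delta)\\ \mathbf 0_{(k-\delta)\times\delta}\end{pmatrix}.
\end{equation}
Thus $uG_1=(\alpha u_1,\dots,\alpha^\delta u_\delta,0,\dots,0)$ for $u=(u_1,\dots,u_k)$.

\begin{theorem}[{\cite[Theorem~5]{DLMSS}}]\label{thm:main}
Suppose that $k>n-k=\delta\geq1$, and put $d=\left\lceil\frac{\delta^2-1}{4}\right\rceil+1=\left\lfloor\frac{\delta^2}{4}\right\rfloor+1$. For every superregular $G_0\in\F_q^{k\times n}$ and for $G_1$ as in \eqref{eq:G1}, no nontrivial minor of $G_1^c$ vanishes, and $G_0+G_1z$ generates an $(n,k,\delta)$ MDP code over $\F_{q^d}$.
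\end{theorem}

\begin{proof}
A nontrivial minor uses $k-r$ of the first $n$ columns and $k-s$ of the last $k$ columns, for some $r,s\ge0$. Its other $r+s$ columns have indices $n+t_i$ with $1\le t_1<\dots<t_{r+s}\le\delta$. Let $u,w\in\F_{q^d}^k$ be such that
\[
(u,-w)\,G_1^c=(uG_0,\ uG_1-wG_0)
\]
vanishes in these $2k$ positions. This says that $uG_0$ has $k-r$ prescribed zeros, while $wG_0$ has $k-s$ prescribed zeros among its last $k$ entries and has the entry $\alpha^{t_i}u_{t_i}$ in each position $t_i$. We have to show that $u=w=0$. Put
\[
V=\operatorname{span}_{\F_q}\{u_{t_1},\dots,u_{t_r}\},\qquad E=\alpha V+\alpha^2V+\dots+\alpha^{\delta-r}V.
\]

Lemma~\ref{lem:span}, applied to $u_{t_1},\dots,u_{t_r}$ and the $k-r$ zeros of $uG_0$, shows that all entries of $u$ lie in $V$. For $i\in[r]$, the same lemma, applied to the positions $t_{i+1},\dots,t_{i+s}$ and the $k-s$ zeros of $wG_0$, gives
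\begin{equation}\label{eq:relation}
\alpha^{t_i}u_{t_i}=\sum_{j=i+1}^{i+s}c_{ij}\,\alpha^{t_j}u_{t_j}\qquad\text{with } c_{ij}\in\F_q .
\end{equation}
Here $1\le t_j-t_i\le\delta-r$, since $t_i\ge i$ and $t_{i+s}\le\delta-r+i$. Dividing \eqref{eq:relation} by $\alpha^{t_i}$ therefore gives $u_{t_i}\in E$. Hence
\[
V\subseteq E\qquad\text{and so}\qquad \alpha^{-1}E\subseteq V+E=E .
\]
This makes $E$ an ideal of the field $\F_q[\alpha^{-1}]=\F_{q^d}$. Since
\[
\dim_{\F_q}E\le r(\delta-r)\le\lfloor\delta^2/4\rfloor<d,
\]
we get $E=0$, so $V=0$ and $u=0$. Now $wG_0$ has at least $(k-s)+(r+s)\ge k$ zeros, so $w=0$ by Lemma~\ref{lem:span}. Thus the minor is nonzero.

Finally, $z$ occurs only in the first $\delta$ columns of $G_0+G_1z$, so all $k\times k$ minors have degree at most $\delta$. In the minor on the first $k$ columns, the coefficient of $z^\delta$ is $\alpha^{1+\dots+\delta}$ times a minor of $G_0$, and is nonzero. The code therefore has rank $k$ and degree $\delta$, and it is MDP by Theorem~\ref{thm:criterion}.
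\end{proof}

\begin{remark}
The condition $\alpha\ne0$ is automatic for $\delta\ge2$. For $\delta=1$ it is necessary, and it is implicit in \cite{DLMSS}. The proof applies unchanged to every larger value of $d$.
\end{remark}

\section{Comparison with earlier proofs}\label{sec:comp}

The proof in \cite{DLMSS} writes a minor as a sum over the permutations of $[2k]$ and groups them by the entries of $X$ that they use. It then counts inversions between three blocks of columns in order to factor the lowest coefficient, and estimates the difference between the highest and the lowest exponent. The work with permutations can be shortened by a Laplace expansion, which gives the minor as
\[
\sum_{\substack{R\subseteq\{t_1,\dots,t_{r+s}\}\\ |R|=r}}\pm\, a_R\,b_R\;\alpha^{\sum_{t\in R}t}
\]
for suitable minors $a_R,b_R$ of $G_0$. A formula of this kind underlies \cite[Theorem~3]{DLSS}. The same pattern, based on the Cauchy--Binet formula, appears in the rank condenser of Forbes and Shpilka \cite[Section~4]{FS}; see \cite[Section~6.1]{FG} for a version with a bound of the form $r(\delta-r)$.

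Even in this shorter form, the method has three separate tasks: to derive the expansion, to rule out cancellation by finding a unique extremal term, and to compare two sums of $r$ exponents. None of them arises in Section~\ref{sec:construct}. The minor is never regarded as a polynomial, so there is no need to show that a polynomial is nonzero or to bound its degree. The relation \eqref{eq:relation} is ordinary erasure recovery in an MDS block code, and $r(\delta-r)$ is just the number of generators $\alpha^ju_{t_i}$ of $E$.

The construction and the theorem are due to \cite{DLMSS}. From that paper we also keep the division of the columns into three groups, the bounds on the individual indices $t_i$, and the maximization of $r(\delta-r)$. Testing a minor on a kernel vector is a common first step; it is used for a different family of MDP codes in \cite[Lemma~III.3]{SQF}. The span of the entries of a vector over a subfield is the basic object of the rank metric \cite{Gab}. Products of subspaces of a field, such as $E$, and their stabilizers are the subject of the linear Kneser theorem \cite{HLX}, although all we need is that a field has no nonzero proper ideal. We are not aware of an earlier proof of Theorem~\ref{thm:main} along these lines.

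\end{document}
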